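\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\etr}{etr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathrm{E}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{Exact Distribution of Roy's Largest Root in the Noncentral Complex Case\\
via Rescaling of the Matrix Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the formula of Shimizu and Hashiguchi for the
distribution of Roy's largest root in the complex case, with arbitrary
noncentrality. The Beta matrix is written as $ZZ^H$, where the rectangular
matrix $Z$ has an ordinary density on a ball, and a bound on the largest root
becomes a rescaling of that ball. One moment identity, used twice, then
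evaluates the probability. The proof needs no singular Wishart density, no joint
density of eigenvalues and no Selberg-type integral, and it covers the singular
and nonsingular cases together.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Let $A_1$ and $A_2$ be independent $m\times m$ Wishart matrices with $n$ and $p$
degrees of freedom. The Beta matrix $B=(A_1+A_2)^{-1/2}A_1(A_1+A_2)^{-1/2}$
underlies the classical tests of multivariate analysis of variance, and its
largest eigenvalue $\ell_1$ is Roy's statistic. The power of Roy's test is
determined by the distribution of $\ell_1$ when $A_1$ is noncentral.

Constantine \cite{Con} and James \cite{Jam} expressed noncentral joint densities
of eigenvalues as series of zonal polynomials. In the real case, Pillai and
Sugiyama \cite{PS} integrated such densities to obtain distributions of largest
roots. In the complex case, Dharmawansa et al.\ \cite{DAES} started from James's
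density and found determinantal formulas, with emphasis on noncentrality of rank
one. Shimizu and Hashiguchi \cite[Theorem 1]{SH} gave a series for arbitrary
noncentrality in the singular case $m>n$, in terms of the linearization
coefficients of complex zonal polynomials.

The proof in \cite{SH} passes through four densities: those of the singular
Wishart matrix, of the singular Beta matrix, of its eigenvalues, and of
$\ell_1$. It relies on two Jacobians for matrices of deficient rank, a subject
initiated by Uhlig \cite{Uhl}, on an integral over a Stiefel manifold, and on
the complex version of a Selberg-type integral of Sugiyama \cite{Sug}. One can
avoid singular matrices by the classical reduction $(m,n,p)\to(n,m,n+p-m)$, and
then integrate James's density with a matrix beta integral; see
\cite[Sections 7.2 and 10.4]{Mui} for these tools in the real case. However, that
route still requires the reduction, the Jacobian of the spectral decomposition
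and the evaluation of the beta integral.

Here we prove the formula without taking eigenvalues as coordinates. The only
Jacobians that we compute are those of a translation and of linear maps. The
proof rests on the following identity for the central model, where $C_\kappa$ is
a complex zonal polynomial:
\[
\E[\,C_\kappa(A_1)\mid B\,]=(n+p)_\kappa\,C_\kappa(B).
\]
It transfers the noncentrality from $A_1$ to $B$, and its special case $p=m$
evaluates the one integral that remains. Section~\ref{sec:zonal} lists the
textbook properties of zonal polynomials that we assume and derives two averages
from them. Section~\ref{sec:main} proves the identity and the theorem.
Section~\ref{sec:num} gives the truncation error of the series.

\section{Products and averages of complex zonal polynomials}
\label{sec:zonal}
Write $P^k_q$ for the set of partitions of $k$ with at most $q$ nonzero parts.
We use $\etr(S)=\exp(\tr S)$ and
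\[
(a)_\kappa=\prod_{i}\prod_{j=1}^{\kappa_i}(a-i+j),\qquad
\Gamma_q(a)=\pi^{q(q-1)/2}\prod_{i=1}^{q}\Gamma(a-i+1).
\]
For a partition $\kappa$ of $k$ and a square matrix $S$, the complex zonal
polynomial is $C_\kappa(S)=\chi_\kappa s_\kappa(S)$. Here $s_\kappa(S)$ is the
Schur polynomial of the eigenvalues of $S$, and $\chi_\kappa$ is the number of
standard Young tableaux of shape $\kappa$. Thus $C_\kappa$ is homogeneous of
degree $k$ and is nonnegative when the eigenvalues are nonnegative. It depends
only on the nonzero eigenvalues, so $C_\kappa(ST)=C_\kappa(TS)$ even for
rectangular $S$ and $T$. It vanishes if $\kappa$ has more than
$\operatorname{rank}S$ parts, and the $C_\kappa$ with $\kappa\in P^k_q$ form a
basis of the homogeneous symmetric polynomials of degree $k$ in $q$ variables.
The linearization coefficients, denoted by $g^\delta_{\kappa,\tau}(2)$ in
\cite{SH}, are the constants such that
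\begin{equation}
\label{eq:lin}
C_\kappa(S)\,C_\tau(S)=\sum_{\delta\in P^{k+t}_q}g^\delta_{\kappa,\tau}\,C_\delta(S)
\qquad(\kappa\in P^k_q,\ \tau\in P^t_q,\ \operatorname{rank}S\le q).
\end{equation}

We assume two groups of standard facts about $q\times q$ matrices. The first
consists of the exponential and binomial series and the dimension formula (see
\cite[Section 8]{Jam} and \cite[Chapter I]{Mac}):
\begin{equation}
\label{eq:series}
\begin{gathered}
\etr(S)=\sum_{k=0}^\infty\sum_{\kappa\in P^k_q}\frac{C_\kappa(S)}{k!},\qquad
\det(I_q-S)^{-a}=\sum_{k=0}^\infty\sum_{\kappa\in P^k_q}
\frac{(a)_\kappa C_\kappa(S)}{k!},\\
C_\kappa(I_q)=\chi_\kappa^2\,(q)_\kappa/k!.
\end{gathered}
\end{equation}
The $k$th term of the exponential series is $(\tr S)^k/k!$, so this series
converges uniformly on compact sets. The binomial series is valid for
$0\le S<I_q$, and it is a finite polynomial identity if $-a$ is a nonnegative
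integer.

The second group consists of the Schur orthogonality relations for the unitary
group $U(q)$ with Haar probability measure $dU$ (see \cite[p.~445]{Mac} or
\cite[(51), (52)]{FK}). For $\kappa\in P^k_q$, $\tau\in P^t_q$ and any
$q\times q$ matrices $S$ and $T$,
\begin{align}
\label{eq:split}
\int_{U(q)}C_\kappa(SUTU^H)\,dU&=\frac{C_\kappa(S)\,C_\kappa(T)}{C_\kappa(I_q)},\\
\label{eq:orth}
\int_{U(q)}C_\kappa(SU)\,\overline{C_\tau(SU)}\,dU
&=\mathbf 1_{\{\kappa=\tau\}}\,\frac{\chi_\kappa^2\,C_\kappa(SS^H)}{C_\kappa(I_q)}
=\mathbf 1_{\{\kappa=\tau\}}\,\frac{k!\,C_\kappa(SS^H)}{(q)_\kappa}.
\end{align}

The central Wishart distribution $CW_q(N,I_q)$ is the law of $GG^H$, where $G$
is a $q\times N$ matrix of independent standard complex Gaussian variables and
$N\ge1$ is arbitrary. The next two averages are classical \cite{Con,Jam}. We
include their proofs so that no noncentral distribution theory is assumed.

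\begin{lemma}
\label{lem:avg}
{\rm(i)} Let $M$ and $X$ be $m\times n$ matrices, $\Omega=MM^H$ and
$r=\min\{m,n\}$. Then
\[
\int_{U(m)}\int_{U(n)}\bigl|\etr(M^HUXV)\bigr|^2\,dV\,dU
=\sum_{k=0}^\infty\sum_{\kappa\in P^k_r}
\frac{C_\kappa(\Omega)\,C_\kappa(XX^H)}{(n)_\kappa\,C_\kappa(I_m)\,k!}.
\]
{\rm(ii)} If $W\sim CW_q(N,I_q)$ and $\kappa\in P^k_q$, then
$\E[C_\kappa(SW)]=(N)_\kappa C_\kappa(S)$ for every $q\times q$ matrix $S$.
\end{lemma}

\begin{proof}
(i) Put $S=M^HUX$ and expand $\etr(SV)$ by \eqref{eq:series}. By
\eqref{eq:orth}, the inner integral is
$\sum_k\sum_{\kappa\in P^k_n}C_\kappa(SS^H)/((n)_\kappa k!)$. The quantity
$C_\kappa(SS^H)=C_\kappa(\Omega UXX^HU^H)$ is nonnegative and vanishes unless
$\kappa\in P^k_r$. Integrate term by term with \eqref{eq:split}.

(ii) Since $UWU^H$ has the law of $W$, \eqref{eq:split} gives
$\E[C_\kappa(SW)]=a_\kappa C_\kappa(S)$ with $a_\kappa$ independent of $S$. The
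diagonal entries of $W$ are independent gamma variables of shape $N$. Hence
$\E[\etr(SW)]=\det(I_q-S)^{-N}$ for diagonal $S$ with $0\le S<I_q$. Expand both
sides by \eqref{eq:series}; the terms on the left are nonnegative, so the
expectation may be taken termwise. Comparing coefficients of $C_\kappa(S)$ in
each degree gives $a_\kappa=(N)_\kappa$.
\end{proof}

\section{Exact distribution of the largest root}
\label{sec:main}
Let $m$, $n$ and $p$ be positive integers with $p\ge m$, and put
$r=\min\{m,n\}$. Let the $m\times n$ Gaussian matrix $X$ with mean $M$ and the
matrix $A_2\sim CW_m(p,I_m)$ be independent. Their densities with respect to
Lebesgue measure are \cite{Goo}
\begin{equation}
\label{eq:dens}
\pi^{-mn}\etr\bigl(-(X-M)(X-M)^H\bigr),\qquad
\frac{(\det A_2)^{p-m}\etr(-A_2)}{\Gamma_m(p)}\quad(A_2>0).
\end{equation}
By definition, $A_1=XX^H$ has the noncentral Wishart distribution
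$CW_m(n,I_m,\Omega)$ with $\Omega=MM^H$. Set
\[
W=A_1+A_2,\qquad Z=W^{-1/2}X,\qquad B=W^{-1/2}A_1W^{-1/2}=ZZ^H.
\]
The matrix $Z$ lies in the ball $D=\{Z\in\mathbb C^{m\times n}:ZZ^H<I_m\}$. We
write $\E_p$ for expectation in the central model $M=0$, where the subscript
records the degrees of freedom of $A_2$.

\begin{proposition}
\label{prop:key}
If $M=0$, then $Z$ is independent of $W\sim CW_m(n+p,I_m)$ and has the density
\[
c_p\det(I_m-ZZ^H)^{p-m}\quad(Z\in D),\qquad
c_p=\frac{\Gamma_m(n+p)}{\pi^{mn}\,\Gamma_m(p)}.
\]
Moreover, for every bounded measurable function $\varphi$ and every
$\kappa\in P^k_r$,
\begin{equation}
\label{eq:key}
\E_p[\varphi(B)\,C_\kappa(A_1)]=(n+p)_\kappa\,\E_p[\varphi(B)\,C_\kappa(B)].
\end{equation}
\end{proposition}

\begin{proof}
For fixed $X$, the map $A_2\mapsto W$ is a translation. For fixed $W$, the map
$Z\mapsto X=W^{1/2}Z$ is linear with real Jacobian $(\det W)^n$. Since
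$A_2=W^{1/2}(I_m-ZZ^H)W^{1/2}$, the product of the densities \eqref{eq:dens}
becomes
\[
c_p\det(I_m-ZZ^H)^{p-m}\cdot\frac{(\det W)^{n+p-m}\etr(-W)}{\Gamma_m(n+p)}
\qquad(Z\in D,\ W>0).
\]
This proves the first assertion. For the second, note that
$C_\kappa(A_1)=C_\kappa(W^{1/2}BW^{1/2})=C_\kappa(BW)$. Condition on $Z$ and
apply Lemma~\ref{lem:avg}(ii) with $S=B$.
\end{proof}

When $p=m$, the matrix $Z$ is uniform on $D$, and \eqref{eq:key} gives its
moments.

\begin{lemma}
\label{lem:ball}
For every partition $\delta$ with at most $r$ parts,
\[
\E_m[C_\delta(B)]=\frac{(m)_\delta\,C_\delta(I_n)}{(m+n)_\delta}.
\]
\end{lemma}

\begin{proof}
Taking $p=m$ and $\varphi=1$ in \eqref{eq:key} gives
$(m+n)_\delta\,\E_m[C_\delta(B)]=\E_m[C_\delta(X^HX)]$. Since
$X^HX\sim CW_n(m,I_n)$, the right side is $(m)_\delta C_\delta(I_n)$ by
Lemma~\ref{lem:avg}(ii).
\end{proof}

\begin{remark}
The law of $Z$ is the inverted matrix $t$, or Pearson type II, distribution
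\cite{Dic}. The change of variables above is the one in D\'iaz-Garc\'ia and
Guti\'errez-J\'aimez \cite[Theorem 3.1]{DG}. The value in Lemma~\ref{lem:ball}
is also known; see Fyodorov and Khoruzhenko \cite[(17)]{FK} and, for general
bounded symmetric domains, Faraut and Kor\'anyi \cite{FaK}. The idea of
obtaining a beta-type integral of a zonal polynomial from a gamma-type integral
goes back to Constantine \cite{Con}.
\end{remark}

We can now prove the main result. For $m>n$ we have $r=n$, and the statement is
Theorem~1 of \cite{SH}.

\begin{theorem}
\label{thm:main}
Let $A_1\sim CW_m(n,I_m,\Omega)$ and $A_2\sim CW_m(p,I_m)$ be independent, with
$p\ge m$, and let $r=\min\{m,n\}$. For $0<x\le1$, the largest eigenvalue
$\ell_1$ of $B$ satisfies
\begin{align}
\label{eq:main}
\Pr(\ell_1<x)={}&\frac{\Gamma_m(n+p)\,\Gamma_n(n)}{\Gamma_m(p)\,\Gamma_n(m+n)}
\etr(-\Omega)\sum_{k=0}^\infty\sum_{\kappa\in P^k_r}
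\frac{(n+p)_\kappa}{(n)_\kappa}\frac{C_\kappa(\Omega)}{C_\kappa(I_m)\,k!}\nonumber\\
&\times\sum_{t=0}^\infty\sum_{\tau\in P^t_r}\sum_{\delta\in P^{k+t}_r}
g^\delta_{\kappa,\tau}\,\frac{(m-p)_\tau}{t!}\,
\frac{(m)_\delta\,C_\delta(I_n)}{(m+n)_\delta}\,x^{mn+k+t}.
\end{align}
The sum over $t$ is finite, because $(m-p)_\tau=0$ when $\tau_1>p-m$.
\end{theorem}

\begin{proof}
Let $\varphi(B)$ be the indicator of $\{\ell_1<x\}$. By \eqref{eq:dens}, the
density of $X$ is $\etr(-\Omega)\,|\etr(M^HX)|^2$ times the central density, so
\[
\Pr(\ell_1<x)=\etr(-\Omega)\,\E_p\bigl[\varphi(B)\,|\etr(M^HX)|^2\bigr].
\]
For unitary $U$ and $V$, the map $(X,A_2)\mapsto(UXV,UA_2U^H)$ preserves the
central law. It sends $B$ to $UBU^H$ and therefore fixes $\varphi(B)$. We may
thus replace $M^HX$ by $M^HUXV$ and average over $U$ and $V$. The series in
Lemma~\ref{lem:avg}(i) has nonnegative terms, so
\begin{equation}
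\label{eq:mix}
\Pr(\ell_1<x)=\etr(-\Omega)\sum_{k=0}^\infty\sum_{\kappa\in P^k_r}
\frac{C_\kappa(\Omega)}{(n)_\kappa\,C_\kappa(I_m)\,k!}\,
\E_p[\varphi(B)\,C_\kappa(A_1)].
\end{equation}
By \eqref{eq:key}, the last expectation is
$(n+p)_\kappa\,\E_p[\varphi(B)C_\kappa(B)]$.

The event $\{\ell_1<x\}$ is $\{Z\in\sqrt x\,D\}$, and the substitution
$Z\mapsto\sqrt x\,Z$ has Jacobian $x^{mn}$. Hence
\begin{align*}
\E_p[\varphi(B)\,C_\kappa(B)]
&=c_p\,x^{mn+k}\int_D\det(I_m-xZZ^H)^{p-m}\,C_\kappa(ZZ^H)\,dZ\\
&=\frac{c_p}{c_m}\,x^{mn+k}\,\E_m\bigl[\det(I_m-xB)^{p-m}\,C_\kappa(B)\bigr]\\
&=\frac{c_p}{c_m}\sum_{t=0}^{\infty}\sum_{\tau\in P^t_r}\sum_{\delta\in P^{k+t}_r}
g^\delta_{\kappa,\tau}\,\frac{(m-p)_\tau}{t!}\,\E_m[C_\delta(B)]\,x^{mn+k+t}.
\end{align*}
In the last line we used the finite binomial series and \eqref{eq:lin}, as in
\cite{PS,SH}, together with $\operatorname{rank}B\le r$. Lemma~\ref{lem:ball}
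gives $\E_m[C_\delta(B)]$. Finally,
$\Gamma_m(m+n)/\Gamma_m(m)=\prod_{i=1}^m\prod_{j=1}^n(i+j-1)$ is symmetric in
$m$ and $n$, so
\[
\frac{c_p}{c_m}=\frac{\Gamma_m(n+p)\,\Gamma_m(m)}{\Gamma_m(p)\,\Gamma_m(m+n)}
=\frac{\Gamma_m(n+p)\,\Gamma_n(n)}{\Gamma_m(p)\,\Gamma_n(m+n)}.
\]
Substitution in \eqref{eq:mix} gives \eqref{eq:main}.
\end{proof}

The formulas of \cite{SH} for a linear alternative and for moments follow, with
no distinction between $m>n$ and $m\le n$. Write $\delta\succ\tau$ if
$\delta_1\ge\tau_1\ge\delta_2\ge\dots\ge\delta_r\ge\tau_r$.

\begin{corollary}
If $\Omega$ has rank one, with nonzero eigenvalue $\theta$, then
\begin{align*}
\Pr(\ell_1<x)={}&\frac{\Gamma_m(n+p)\,\Gamma_n(n)}{\Gamma_m(p)\,\Gamma_n(m+n)}\,
e^{-\theta}\sum_{k=0}^\infty\frac{(n+p)_k\,\theta^k}{(n)_k\,(m)_k}\\
&\times\sum_{t=0}^{r(p-m)}\sum_{\tau\in P^t_r}
\sum_{\substack{\delta\in P^{k+t}_r\\ \delta\succ\tau}}
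\frac{\chi_\tau}{\chi_\delta}\,\frac{(m-p)_\tau}{t!}\,
\frac{(m)_\delta\,C_\delta(I_n)}{(m+n)_\delta}\,x^{mn+k+t}.
\end{align*}
\end{corollary}

\begin{proof}
Only $\kappa=(k)$ contributes to \eqref{eq:main}, with
$C_{(k)}(\Omega)=\theta^k$ and $k!\,C_{(k)}(I_m)=(m)_k$. By Pieri's formula
\cite[I.(5.16)]{Mac}, $g^\delta_{(k),\tau}$ equals $\chi_\tau/\chi_\delta$ if
$\delta\succ\tau$ and is zero otherwise.
\end{proof}

The condition $\delta\succ\tau$ is not displayed in \cite[Corollary 1]{SH} and
should be understood there.

\begin{corollary}
For $h>0$, the moment $\E[\ell_1^h]$ is the right side of \eqref{eq:main} with
$x^{mn+k+t}$ replaced by $(mn+k+t)/(mn+k+t+h)$.
\end{corollary}

\begin{proof}
By \eqref{eq:mix}, the law of $\ell_1$ is a sum of positive measures indexed by
$\kappa$. Their distribution functions are the corresponding polynomials in
\eqref{eq:main}. Integrate $x^h$ against each measure and add.
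\end{proof}

\section{Numerical computation}
\label{sec:num}
Let $F_K(x)$ be the sum of the terms with $k\le K$ in \eqref{eq:main}, and put
$\theta=\tr\Omega$. By Lemma~\ref{lem:avg}(ii), the expectation in
\eqref{eq:mix} lies between $0$ and $(n)_\kappa C_\kappa(I_m)$, and it attains
the upper value at $x=1$. Since $\operatorname{rank}\Omega\le r$, we also have
$\sum_{\kappa\in P^k_r}C_\kappa(\Omega)=\theta^k$. The largest truncation error
is therefore a Poisson tail probability:
\[
\max_{0<x\le1}\bigl|\Pr(\ell_1<x)-F_K(x)\bigr|
=e^{-\theta}\sum_{k>K}\frac{\theta^k}{k!}.
\]
It does not depend on $m$, $n$ or $p$. For the example in
\cite[Section 4.1]{SH}, where $\theta=9$ and $K=5,10,20$, it is approximately
$0.884$, $0.294$ and $0.00044$, respectively.

Two special cases check the constants. If $p=m$, only $t=0$ occurs in
\eqref{eq:main}. As $(m)_\kappa C_\kappa(I_n)=(n)_\kappa C_\kappa(I_m)$ by
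\eqref{eq:series}, the series sums to $x^{mn}e^{-(1-x)\theta}$, which equals $1$
at $x=1$. If $n=1$, all partitions have at most one part, and \eqref{eq:main}
becomes
\[
\Pr(\ell_1<x)=e^{-\theta}\sum_{k=0}^\infty\frac{\theta^k}{k!}\,
\frac{(p+k)!}{(m+k-1)!\,(p-m)!}\int_0^x u^{m+k-1}(1-u)^{p-m}\,du.
\]
This is the noncentral beta distribution associated with the complex Hotelling
statistic.

\section*{Conclusion}
We obtained the series of Shimizu and Hashiguchi from the Gaussian density, the
nonsingular central Wishart density and basic properties of Schur polynomials.
The individual tools are classical, and the simplification lies in how they are
combined. Working with $Z$ in place of the eigenvalues of $B$ removes the
singular densities and the spectral Jacobian. A second use of \eqref{eq:key}, at
$p=m$, removes the integration over eigenvalues. Neither step depends on which
of $m$ and $n$ is larger.

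\end{document}
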